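# Input-to-State Stabilization of Nonlinear Systems with Sensing and Actuation Delay: An Obstruction, an Exact Margin, and a Dichotomy for the Rigid Body

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictor feedback compensates known delays of any length in forward complete nonlinear systems. This paper asks whether input-to-state stability (ISS) with respect to actuator disturbances can be recovered as well. In general it cannot, by any causal controller, even with an exact model, exact measurements and an arbitrarily short delay. For a fully actuated planar vehicle with constant loop delay $D$ and continuous sensing, an ISS estimate can be enforced for disturbances of amplitude up to $\Delta$ if and only if $\Delta D<\pi$. Predictor feedback with a scalar gain already fails below $\pi/2$. In contrast, almost every fully actuated system whose nonlinearity is quadratic and energy-conserving can be made ISS under any known bounded delay, using piecewise-constant inputs of unrestricted size. For Euler's equations with three torques we obtain a complete answer: ISS is achievable under a positive, known and bounded delay unless exactly two principal moments of inertia are equal.

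## 1 Introduction

A controller that acts through a network must commit to an input before it sees the state on which that input will act. If the delay is known and nothing perturbs the plant, the missing state can be computed and the delay does not affect stabilizability. A disturbance makes this computation wrong, and a nonlinear plant can turn a bounded error in one coordinate into complete ignorance of the direction in which to push another. This paper studies when the resulting loss of robustness is unavoidable, and how large it is.

*Literature review:* Without delay, every smoothly stabilizable control-affine system can be made ISS with respect to actuator disturbances (Sontag, 1989). Without disturbances, predictor feedback preserves the global stabilizability of forward complete systems under known delays (Krstic, 2010; Bekiaris-Liberis and Krstic, 2013). Nozari, Tallapragada and Cortés (2020), our starting point, extend the second fact to event-triggered control with time-varying sensing and actuation delays. They observe ISS-like behavior in simulation. Among the questions they leave open are the treatment of disturbances and the robustness gained from the most recent measurement.

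The results known to us that combine delay and disturbances restrict the plant or the conclusion. They cover linear systems (Cai, Bekiaris-Liberis and Krstic, 2018), globally Lipschitz triangular systems (Karafyllis and Krstic, 2013), sufficiently small delays under growth conditions or on bounded sets (Teel, 1998; Mazenc, Malisoff and Lin, 2008), and discrete-time prediction schemes under additional conditions (Findeisen et al., 2011). Recent work on approximate predictors with sampled measurements gives semiglobal practical stability (Bhan et al., 2026).

The closest impossibility results concern other limitations. Freeman (1995) treats sensor noise and memoryless feedback, Xue and Guo (2002) treat sampled control of unknown dynamics, and Middleton and Miller (2007) treat unknown delays and linear time-invariant control. We know of no earlier result showing that a known delay alone can rule out ISS for every controller.

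We borrow several ideas. The futility of acting through a zero-mean random gain is familiar from work on control capacity (Ranade and Sahai, 2019). Our worst-case disturbance for the vehicle is the minimum-shift-keying waveform of digital communications (Pasupathy, 1979). The matching controller rests on a dual form of an inequality of Fejér (1916). The design for quadratic systems adapts vibrational control (Meerkov, 1980) and dynamical decoupling (Viola, Knill and Lloyd, 1999), with large-input limits in the manner of Jurdjevic and Kupka (1985).

*Statement of contributions:* We make three contributions, all for known delays, exact models and exact measurements.

First, we identify a structure, called a phase channel, under which a bounded disturbance makes the state unbounded for every causal controller and every positive delay. It occurs in forward complete plants that a linear feedback makes ISS when there is no delay. Sontag's theorem therefore has no counterpart for systems with delay.

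Second, we compute the disturbance margin of a planar vehicle over all causal controllers. It equals $\pi/D$ for a constant loop delay $D$ and continuous sensing. It equals $\pi/(D+h)$ when sensing has period $h$ and $D$ is an odd multiple of $h$. Our controller approaches these limits by combining predictions launched from measurements of different ages.

Third, we give an algebraic condition under which a fully actuated plant with an energy-conserving quadratic nonlinearity can be made ISS under any bounded delay. The condition is generic in every dimension. Together with the first contribution, it decides the question for every fully actuated rigid body.

## 2 Preliminaries

We identify $\mathbb C$ with $\mathbb R^2$. We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $\|d\|$ for the essential supremum of $|d(t)|$. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. The Jacobian of a map $Q$ at $b$ is $Q'(b)$. The standard basis vectors are $e_j$, and $E_{jk}=e_je_k^T$.

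A system with state $x$ and input $d$ is ISS if
$$|x(t)|\le\beta(|x(0)|,t)+\gamma(\|d\|)$$
along all solutions, for some $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$.

We use one fact about matrix groups (Jurdjevic and Sussmann, 1972). If $\mathcal M$ is a linear space of square matrices, the finite products of exponentials of its elements form the connected Lie group whose Lie algebra is generated by $\mathcal M$.

## 3 Problem Statement

Consider the plant
$$\dot x=f(x,v),\qquad v=u_p+d,\qquad x(0)=x_0\in\mathbb R^n, \tag{1}$$
where $d$ is an unknown, measurable and essentially bounded disturbance. The network model follows Nozari et al. (2020).

1. **Actuation delay.** The plant receives $u_p(t)=u(\phi(t))$, where $u$ is the controller output and $\phi(t)\le t$. We set $u(t)=0$ for $t<0$.
2. **Sensing delay and sampling.** At time $t$ the controller knows $x(s)$ for all $s\in\mathcal T$ with $s\le\psi(t)$, where $\psi(t)\le t$. Sensing is either *continuous*, $\mathcal T=\mathbb R_{\ge0}$, or *periodic*, $\mathcal T=h\mathbb Z_{\ge0}$.

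The *loop delay* is $D(t)=t-\psi(\phi(t))$.

**Assumption 3.1** *(Standing assumptions).*

- (i) The map $f$ is continuously differentiable, $f(0,0)=0$, and solutions exist for all time under locally bounded inputs.
- (ii) Some globally Lipschitz $K$ with $K(0)=0$ makes $\dot x=f(x,K(x)+d)$ ISS.
- (iii) The function $\phi$ is known and continuously differentiable, with derivative between two positive constants. The function $\psi$ is nondecreasing.
- (iv) There are known constants with $0<\underline D\le D(t)\le\overline D$ for all $t\ge0$. •

A *controller* is any map from continuous state trajectories to measurable, locally bounded inputs $u_p$ such that $u_p(t)$ depends only on
$$\{x(s): s\in\mathcal T,\ s\le t-D(t)\}.$$
It may be nonlinear, discontinuous, time-varying or event-triggered, and it may have unlimited memory. Since $\underline D>0$, the method of steps gives a unique closed-loop solution on $[0,\infty)$.

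All the controllers we construct produce a piecewise-constant $u_p$ that vanishes on $[0,\overline D)$. They are implemented by sending $u(t)=u_p(\phi^{-1}(t))$. If the switches of $u_p$ are at least $\delta$ apart, the transmissions are at least $\delta\inf\dot\phi$ apart. We therefore describe designs in terms of $u_p$.

A controller *tolerates* $\Delta\in(0,\infty]$ if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that
$$|x(t)|+|u_p(t)|\le\beta(|x_0|,t)+\gamma(\|d\|) \tag{2}$$
for all $x_0$, all $t\ge0$ and all $d$ with $\|d\|\le\Delta$. A controller that tolerates $\infty$ is *input-to-state stabilizing*. The *disturbance margin* $\Delta^*$ is the supremum of the amplitudes tolerated by some controller, and is zero if there are none.

**Problem 1** *(Disturbance Rejection under Sensing and Actuation Delay).* Decide whether Assumption 3.1 guarantees an input-to-state stabilizing controller. When no such controller exists, find $\Delta^*$ and a controller that approaches it with inter-event times bounded away from zero. •

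Two plants guide the discussion. The first is a *planar vehicle* whose translational and angular velocities $v=(v_1,v_2)\in\mathbb C\times\mathbb R$ are commanded in its own frame:
$$\dot w=-iv_2w+v_1,\qquad \dot\theta=v_2,\qquad x=(w,\theta)\in\mathbb C\times\mathbb R. \tag{3}$$
Here $\theta$ is the heading and $z=e^{i\theta}w$ is the position in a fixed frame.

The second is a *rigid body* with principal moments $I_1,I_2,I_3$ and three torques. Multiply the $j$th angular velocity by $\sqrt{I_j}$ and divide the $j$th torque by $\sqrt{I_j}$. Euler's equations become
$$\dot x=(a_1x_2x_3,\ a_2x_3x_1,\ a_3x_1x_2)+v, \tag{4}$$
where $a_1=(I_2-I_3)/\sqrt{I_1I_2I_3}$ and $a_2,a_3$ are defined cyclically. In particular, $a_1+a_2+a_3=0$.

Both plants obey $x^T\dot x=x^Tv$. They are therefore forward complete and satisfy Assumption 3.1(ii) with $K(x)=-x$.

## 4 Fundamental Limits and Optimal Design

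We first bound the margin from above for a class of plants. We then design a controller that meets this bound for the vehicle. Throughout the section, $u_p=(u_1,u_2)$ and $d=(d_1,d_2)$ take values in $\mathbb C\times\mathbb R$.

### 4.1 An Obstruction for All Causal Controllers

We say that (1) has a *phase channel* of order $r\ge1$ and gain $\kappa\ne0$ if each $x_0$ can be assigned initial values for the system
$$\dot z=e^{i\theta}v_1,\qquad \theta^{(r)}=\kappa v_2 \tag{5}$$
so that two properties hold: $|z(t)|\le|x(t)|$ for every input and every $t$, and $z(0)$ is an unbounded function of $x_0$. The vehicle has a phase channel with $r=\kappa=1$.

Fix a bounded function $b_r$ on $[0,1]$ that steers $y^{(r)}=b_r$ from rest at $0$ to rest at $\pi/2$. We take $b_1=\pi/2$. We take $b_2=2\pi$ on the first half of the interval and $b_2=-2\pi$ on the second half.

**Theorem 4.1** *(Delay Rules Out Input-to-State Stabilization).* Let (1) satisfy Assumption 3.1 and have a phase channel. Let $T=\underline D/2$. Under periodic sensing, $T$ may instead be any positive multiple of $h$ with $2T\le\underline D+h$. Set
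$$\Delta_0=\frac{\|b_r\|}{|\kappa|T^r}.$$
Then the following hold for every controller:

- (i) it does not tolerate $\Delta_0$, even if $|u_p|$ is omitted from (2);
- (ii) for every $x_0$ and every $\Delta>\Delta_0$, some disturbance with $\|d\|\le\Delta$ makes $x$ unbounded.

*Proof.* Given $\varepsilon\ge0$ and signs $\sigma_0,\sigma_1,\ldots\in\{-1,1\}$, let
$$d_1(t)=\varepsilon e^{-i\theta(t)},\qquad d_2(t)=\frac{\sigma_j}{\kappa T^r}\,b_r\Big(\frac tT-j\Big),\quad t\in[jT,(j+1)T).$$
The method of steps determines $d$ as a function of time, and $\|d\|^2\le\varepsilon^2+\Delta_0^2$. By (5),
$$\dot z=e^{i\theta}u_1+\varepsilon. \tag{6}$$
The solution on a bounded interval depends on finitely many signs, so the averages below are finite sums.

*Step 1: one sign reverses the effect of the control.* Fix $t\ge T$ and let $j=\lfloor t/T\rfloor-1$, so that $(j+1)T\le t<(j+2)T$.

Every measurement that affects $u_p$ on $[0,t]$ was taken no later than $t-\underline D$. If $T=\underline D/2$, then $t-\underline D<jT$. In the periodic alternative, $t-\underline D<jT+h$, and $jT$ is a sampling instant. In both cases these measurements were taken no later than $jT$. Hence $u_p$ on $[0,t]$ depends only on $\sigma_0,\dots,\sigma_{j-1}$.

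By superposition, $\theta(t)$ is the response to the initial values and $u_2$, plus the responses to the individual pulses of $d_2$. Pulse $j$ has ended by time $t$ and contributes $\sigma_j\pi/2$. No other contribution depends on $\sigma_j$. Flipping $\sigma_j$ therefore changes $\theta(t)$ by $\pm\pi$ and leaves $u_1(t)$ unchanged. Thus
$$e^{i\theta(t)}u_1(t)\ \text{ has zero average over }\sigma_j. \tag{7}$$

*Step 2: proof of (i).* Take $\varepsilon=0$. Both choices of $T$ satisfy $T\le\underline D$, so $c_0=\int_0^T|u_1|\,dt$ does not depend on $x_0$ or $d$. By (6) and (7), the average of $z(t)$ over all signs lies within $c_0$ of $z(0)$. For each $t$, some choice of signs then gives $|x(t)|\ge|z(0)|-c_0$.

If (2) held, letting $t\to\infty$ would give $|z(0)|\le c_0+\gamma(\Delta_0)$ for every $x_0$. This contradicts the unboundedness of $z(0)$.

*Step 3: proof of (ii).* Take $\varepsilon>0$ with $\varepsilon^2+\Delta_0^2\le\Delta^2$. Fix any prefix $\sigma_0,\dots,\sigma_{p-1}$. For $t\ge(p+1)T$, the index $j$ in Step 1 is at least $p$. From that time on, the average of $\operatorname{Re}z(t)$ over the remaining signs grows at rate $\varepsilon$.

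Every finite prefix thus has a finite extension along which $|z|$ exceeds any prescribed number. Extending successively for the numbers $1,2,3,\dots$ gives one infinite sequence of signs for which $z$, and hence $x$, is unbounded. ∎

Theorem 4.1 applies to the vehicle, so the first question in Problem 1 has a negative answer. Part (i) uses $d_1=0$, and neither part uses Assumption 3.1(ii). Part (i) therefore also covers underactuated plants with real $v_1$, such as the unicycle.

### 4.2 Design with Predictions of Several Ages

We now consider the vehicle. Suppose that the samples $x(jh)$ are available, and fix an integer $N\ge1$ and an amplitude $\Delta$ with
$$Nh\ge\overline D,\qquad 0<\Delta<\frac{\pi}{(N+1)h}. \tag{8}$$
The heading predicted from the latest sample can be wrong by more than a right angle. A step based on it can then move the vehicle away from the origin. The next result provides a combination of older predictions that points the right way on average.

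**Lemma 4.2** *(Positive Correlation with the Distant Past).* Under (8), there are integers $L\ge N$ and $J_0\ge1$, real numbers $c_N,\dots,c_L$, and $\mu>0$ with the following property. Let $q_0,q_1,\ldots\in\mathbb C$ satisfy $|q_j|=1$ and $\operatorname{Re}(q_j\bar q_{j-1})\ge\cos(\Delta h)$. Then
$$\sum_{j\in I}\sum_{l=N}^Lc_l\operatorname{Re}(q_j\bar q_{j-l})\ge3\mu|I| \tag{9}$$
for every set $I\subset\{L,L+1,\dots\}$ of $|I|\ge J_0$ consecutive integers.

*Proof.* Choose $\rho_0$ and $\rho$ with
$$\cos\frac{\pi}{N+1}<\rho_0<\rho<\cos(\Delta h),$$
and let $\omega_0=\arccos\rho_0$. Let $P_M(\omega)$ be $(1-\cos((N+1)\omega))^M$ divided by its mean over $[-\pi,\pi]$. The $M$th root of that mean tends to $2$. Since $(N+1)\omega_0<\pi$, it follows that $P_M\to0$ uniformly on $[-\omega_0,\omega_0]$.

The cosine polynomial $1-P_M$ contains only frequencies that are positive multiples of $N+1$. Therefore
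$$H(\omega)=(\cos\omega-\rho_0)(1-P_M(\omega))=\sum_{l=N}^Lc_l\cos(l\omega)$$
for some $L$ and some real $c_l$. Moreover,
$$H(\omega)-(\cos\omega-\rho)=\rho-\rho_0+(\rho_0-\cos\omega)P_M(\omega).$$
The last term is nonnegative for $\omega_0\le|\omega|\le\pi$ and tends to zero uniformly for $|\omega|\le\omega_0$. Fix $M$ so large that $H(\omega)\ge\cos\omega-\rho$ for all $\omega$.

Let $\tilde q_j=q_j$ for $j\in I$ and $\tilde q_j=0$ otherwise. Multiply the last inequality by $|\sum_j\tilde q_je^{-ij\omega}|^2$ and average over $\omega$. This gives
$$\sum_{j}\sum_{l}c_l\operatorname{Re}\big(\tilde q_j\overline{\tilde q_{j-l}}\big)\ge(|I|-1)\cos(\Delta h)-\rho|I|.$$
The left side differs from that of (9) by at most $L\bar c$, where $\bar c=\sum_l|c_l|$. The claim follows with $4\mu=\cos(\Delta h)-\rho$ and $J_0\ge(1+L\bar c)/\mu$. ∎

The number $\cos(\pi/(N+1))$ is Fejér's bound on the first normalized Fourier coefficient of a nonnegative trigonometric polynomial of degree less than $N$.

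Write $z_j=z(jh)$, which is a function of the sample $x(jh)$. The heading at time $jh$, predicted from the sample taken $l$ periods earlier, is
$$\hat\theta_{j,l}=\theta((j-l)h)+\int_{(j-l)h}^{jh}u_2(s)\,ds.$$
Fix $\tau\in(0,h)$ with $\bar c\Delta\tau\le\mu$, and a gain $k\in(0,1]$. Set $u_p=0$ on $[0,Lh)$. For $j\ge L$, set
$$u_p(t)=\begin{cases}\Big(-\dfrac k\tau\,z_{j-N}\displaystyle\sum_{l=N}^Lc_le^{-i\hat\theta_{j,l}},\ 0\Big),&t\in[jh,jh+\tau),\\[3mm]\Big(0,\ -\dfrac{\hat\theta_{j,N}}{h-\tau}\Big),&t\in[jh+\tau,(j+1)h).\end{cases} \tag{10}$$
In each period the vehicle first translates and then turns. The law uses only samples of age at least $Nh\ge\overline D$. Its switches are at least $\min\{\tau,h-\tau\}$ apart for all $x_0$ and $d$.

### 4.3 Convergence Analysis and the Exact Margin

**Proposition 4.3** *(Exponential Estimate).* Under (8) and for all sufficiently small $k$, the controller (10) tolerates $\Delta$ for the vehicle (3). The estimate (2) holds with $\beta(s,t)=Ce^{-\lambda t}s$ and $\gamma(s)=Cs$ for some $C,\lambda>0$.

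*Proof.* Let $\|d\|\le\Delta$, and put $\vartheta(t)=\int_0^td_2(s)\,ds$ and $q_j=e^{i\vartheta(jh)}$. This sequence satisfies the hypothesis of Lemma 4.2. For $j\ge L$ and $t\in[jh,jh+\tau]$,
$$\theta(t)-\hat\theta_{j,l}=\vartheta(t)-\vartheta((j-l)h). \tag{11}$$

*Step 1: the heading.* By (10) and (11), for $j\ge L$,
$$|\theta((j+1)h)|=|\vartheta((j+1)h)-\vartheta((j-N)h)|\le(N+1)h\|d\|.$$

*Step 2: the position recursion.* Integrating $\dot z=e^{i\theta}v_1$ and using (11) gives, for $j\ge L$,
$$z_{j+1}=z_j-km_jz_{j-N}+\nu_j,\qquad|\nu_j|\le h\|d\|, \tag{12}$$
where
$$m_j=\Big(\frac1\tau\int_{jh}^{jh+\tau}e^{i\vartheta(t)}dt\Big)\sum_{l=N}^Lc_l\bar q_{j-l}.$$
We have $|m_j|\le\bar c$, and the first factor lies within $\Delta\tau$ of $q_j$. By (9) and the choice of $\tau$,
$$\sum_{j\in I}\operatorname{Re}m_j\ge2\mu|I| \tag{13}$$
for every $I$ as in Lemma 4.2.

*Step 3: contraction.* Fix an integer $J\ge J_0$ with $\mu J\ge N\bar c$. For $s\ge L$, let $Z_s=\max_{s-N\le j\le s}|z_j|$. Constants in this step do not depend on $k$, $s$, $x_0$ or $d$.

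For $s\le p\le s+2N+J$, the recursion (12) gives first $|z_p|\le C(Z_s+\|d\|)$ and then $|z_p-z_s|\le C(kZ_s+\|d\|)$. Hence, for $s+N+J\le p\le s+2N+J$,
$$z_p=(1-kS)z_s-k\sum_{j=s}^{s+N-1}m_jz_{j-N}+O(k^2Z_s+\|d\|),\qquad S=\sum_{j=s+N}^{p-1}m_j.$$
By (13),
$$|1-kS|\le1-k\operatorname{Re}S+\tfrac12k^2|S|^2\le1-2k\mu J+Ck^2.$$
The second term in the expression for $z_p$ has modulus at most $kN\bar cZ_s\le k\mu JZ_s$. Therefore
$$Z_{s+2N+J}\le(1-k\mu J+Ck^2)Z_s+C\|d\|,$$
which is a contraction for small $k$.

Steps 1 and 3 give the required estimate at the sampling instants. By (10) and (11), $|u_p|$ in period $j$ is at most a constant multiple of $|z_{j-N}|+|\theta(jh)|+\|d\|$. Finally, $\frac{d}{dt}|x|\le|v|$ bounds the state on $[0,Lh]$ and between samples. ∎

The upper and lower bounds now meet.

**Theorem 4.4** *(Exact Disturbance Margin).* Consider the vehicle (3) under Assumption 3.1.

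- (i) With continuous sensing, $\pi/\overline D\le\Delta^*\le\pi/\underline D$. If the loop delay is a constant $D$, some controller tolerates $\Delta$ if and only if
$$\Delta D<\pi.$$
- (ii) With sensing period $h$ and a constant loop delay $D$ that is an odd multiple of $h$, some controller tolerates $\Delta$ if and only if
$$\Delta(D+h)<\pi.$$

In both equivalences, sufficiency holds with a controller of the form (10).

*Proof.* (i) Theorem 4.1 with $T=\underline D/2$ shows that no controller tolerates $\pi/\underline D$. If $\Delta<\pi/\overline D$, then (8) holds with $h=\overline D/N$ and $N$ large, so Proposition 4.3 applies.

(ii) Let $D=Nh$ with $N$ odd. Then $T=(D+h)/2$ is a multiple of $h$, and Theorem 4.1 gives $\Delta_0=\pi/(D+h)$. Every smaller positive amplitude satisfies (8). ∎

**Remark 4.5** *(Comparison with predictor feedback).* Take continuous sensing and a constant loop delay $D$. Let $u_p(t)=-k\hat x(t)$ with any $k>0$, where $\hat x(t)$ is predicted exactly from $x(t-D)$ by the disturbance-free model. Under the constant disturbance $d=(0,\Delta)$, the position obeys
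$$\dot z(t)=-ke^{i\Delta D}\Big(z(t-D)+\int_{t-D}^te^{-i\Delta(s-t+D)}\dot z(s)\,ds\Big).$$
For $\lambda\ne i\Delta$, the function $e^{\lambda t}$ is a solution exactly when
$$\lambda(\lambda-i\Delta+k)=ik\Delta e^{(i\Delta-\lambda)D}.$$
Let $\alpha\in(0,\pi/2)$ solve $kD\tan\alpha=\pi-\alpha$, and set
$$\Delta=\frac{\pi-\alpha}{(1+\cos\alpha)D},\qquad\lambda=-i\Delta\cos\alpha.$$
Both sides of the characteristic equation then equal $-ik\Delta e^{-i\alpha}$. Since $\cos\alpha>1-2\alpha/\pi$, we have $\Delta D<\pi/2$. For suitable initial input histories, the loop thus has undamped oscillations of arbitrary size at less than half the optimal margin. •

## 5 The Lossless Quadratic Case

One might expect a strongly nonlinear plant to fare worse than the vehicle, since its sensitivity to disturbances grows with the state. We show that such plants can nevertheless be made ISS. Consider
$$\dot x=Ax+Q(x)+v,\qquad x,v\in\mathbb R^n, \tag{14}$$
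where $A$ is any matrix and $Q$ is a homogeneous quadratic map. We assume that $Q$ is *lossless*, meaning $x^TQ(x)=0$ for all $x$. This is the form of Euler's equations and of Galerkin models of incompressible flow. Solutions satisfy
$$|x(t)|\le e^{|A|t}\Big(|x(0)|+\int_0^t|v(s)|\,ds\Big), \tag{15}$$
and Assumption 3.1(ii) holds with $K(x)=-(|A|+1)x$.

Let $G$ be the group of finite products of the matrices $\exp Q'(b)$, $b\in\mathbb R^n$. We call $Q$ *cancellable* if there are finitely many $g_i\in G$ and weights $p_i>0$ with $\sum_ip_i=1$ such that
$$\sum_ip_i\,g_i^{-1}Q(g_ix)=0\quad\text{for all }x. \tag{16}$$
This property is invariant under linear changes of coordinates.

### 5.1 Cancelling the Nonlinearity in Open Loop

Short, large inputs can apply any $g\in G$ to the state without measuring it. Cycling quickly through the $g_i$ then averages out $Q$, and the plant becomes predictable over the length of the delay.

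**Lemma 5.1** *(Reset from One Old Measurement).* Let $Q$ be lossless and cancellable, and let $T\ge1$ and $\varepsilon>0$. There are constants $C,R_0,\tau_0>0$ such that, for every $R>0$, one can choose

- a number $\tau_R\in(0,1)$,
- a piecewise-constant input $u_R$ on $[0,T-\tau_R)$ with finitely many pieces, and
- a matrix $F_R$ with $|F_R|\le C$,

with the following property. Apply $u_R$, followed by the constant input $-F_Rx(0)/\tau_R$ on $[T-\tau_R,T)$. Then
$$|x(T)|\le\varepsilon R+C\|d\|\qquad\text{whenever }|x(0)|\le R\text{ and }\|d\|\le R. \tag{17}$$
For $R\le R_0$, one can take $u_R=0$ and $\tau_R=\tau_0$.

*Proof. Step 1: small $R$.* Take $u_R=0$, $F_R=e^{AT}$ and $\tau_R=\tau_0$. By (15), $|x|\le cR$ on $[0,T]$, with $c$ independent of $R$ and $\tau_0$. Variation of constants gives
$$|x(T)|\le c'(\tau_0R+R^2)+Te^{|A|T}\|d\|,$$
with $c'$ also independent of $R$ and $\tau_0$. This proves (17) for $R\le R_0$ when $\tau_0$ and $R_0$ are small. In the remaining steps, $R>R_0$ is fixed.

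*Step 2: fast maneuvers.* Call a map $\Phi:\mathbb R^n\to\mathbb R^n$ *realizable* if, for all $B,\eta>0$, there is one piecewise-constant input of duration at most $\eta$ that takes every $x$ with $|x|\le B$ to within $\eta$ of $\Phi(x)$, under every disturbance with $\|d\|\le B$. Compositions of realizable affine maps are realizable.

The input $b/\tau$, applied for time $\tau$, produces $x+b+O(\tau)$, because (15) bounds the state independently of $\tau\le1$. Translations are therefore realizable, with a common duration for all $b$ in a bounded set.

Next, translate by $\lambda b$, apply the constant input $-\lambda Ab-\lambda^2Q(b)$ for time $1/\lambda$, and translate by $-\lambda b$. During the middle stage, let $y=x-\lambda b$ and $s=\lambda t\in[0,1]$. Then
$$\frac{dy}{ds}=Q'(b)y+\frac1\lambda\big(Ay+Q(y)+d\big).$$
As $\lambda\to\infty$, this stage acts on $y$ as $\exp Q'(b)$, uniformly for bounded $y(0)$ and $d$. First fix $\lambda$ large, and then make the two translations sufficiently fast. This shows that $\exp Q'(b)$ is realizable. Hence so is every $g\in G$.

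*Step 3: averaging with ideal jumps.* Divide $[0,T]$ into $M$ equal cycles, and divide each cycle into subintervals of lengths $p_iT/M$. Let $g(t)=g_i$ on the $i$th subinterval of each cycle, with $g(0^-)=g(T^+)=I$.

Consider an ideal evolution with $u_p=0$, in which the state is multiplied by $g(t^+)g(t^-)^{-1}$ at each division point, including $0$ and $T$. Then $\xi=g(t)^{-1}x$ is continuous and satisfies
$$\dot\xi=W(t,\xi)+g(t)^{-1}d,\qquad W(t,\xi)=g(t)^{-1}\big(Ag(t)\xi+Q(g(t)\xi)\big).$$
By (16), the mean of $W(\cdot,\xi)$ over each cycle is $\bar A\xi$, where $\bar A=\sum_ip_ig_i^{-1}Ag_i$.

Let $\zeta$ solve $\dot\zeta=\bar A\zeta+g(t)^{-1}d$ with $\zeta(0)=\xi(0)$. It is bounded and Lipschitz, uniformly in $M$ and in the data allowed by (17). Freezing $\zeta$ on each cycle shows that
$$\int_0^t\big(W(s,\zeta(s))-\bar A\zeta(s)\big)\,ds=O(1/M),\qquad t\in[0,T].$$
The map $W$ is Lipschitz in $\xi$ on bounded sets, uniformly in $t$ and $M$. Gronwall's inequality, applied for as long as $|\xi-\zeta|\le1$, gives $\xi-\zeta=O(1/M)$ on $[0,T]$ for large $M$.

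Set $F_R=e^{\bar AT}$, and end the ideal evolution with a translation by $-F_Rx(0)$. For a sufficiently large fixed $M$, its final state has norm at most
$$\tfrac12\varepsilon R+Te^{|\bar A|T}\max_i|g_i^{-1}|\,\|d\|.$$
The coefficient of $\|d\|$ does not depend on $R$.

*Step 4: implementation.* The ideal evolution is a finite composition of flows and affine jumps. Each is Lipschitz on bounded sets, uniformly for $\|d\|\le R$. Replace each jump by a maneuver from Step 2 with accuracy and duration at most $\eta$, taking its time from an adjacent subinterval. Shortening a flow by $O(\eta)$ changes its endpoint by $O(\eta)$. The final state therefore differs from the ideal one by $O(\eta)$, uniformly in the data.

Choose $\eta<1$ so that this difference is at most $\varepsilon R/2$. Only the last translation depends on $x(0)$, and we let $\tau_R$ be its duration. ∎

### 5.2 Input-to-State Stabilization under Arbitrary Delay

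**Theorem 5.2** *(Input-to-State Stabilization).* Let $Q$ be lossless and cancellable. For every $A$, all delays satisfying Assumption 3.1, and either form of sensing, the plant (14) has an input-to-state stabilizing controller. Its input is piecewise constant. Its inter-event times have a positive lower bound that is uniform when $|x_0|+\|d\|$ ranges over a bounded set.

*Proof.* Fix $T\ge\overline D+1$, and take it to be a multiple of $h$ if sensing is periodic. Let $C_1=Te^{|A|T}$, and apply Lemma 5.1 with $\varepsilon=1/(16C_1)$.

*Step 1: the controller.* Divide time into episodes $[s_j,s_{j+1})$ with $s_j=2jT$, and let $X_j=|x(s_j)|$. If $X_j=0$, apply no input in episode $j$. Otherwise, let $R_j$ be the smallest number of the form $2^p$, $p\in\mathbb Z$, with $R_j\ge2C_1X_j$.

Apply no input in the first half of the episode. In the second half, apply the input of Lemma 5.1 with $R=R_j$ and initial state $x(s_j+T)$. Replace its last piece by zero if $|x(s_j+T)|>R_j$.

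The sample $x(s_j)$ is first used $T$ time units after it is taken. The sample $x(s_j+T)$ is first used at least $T-1$ time units after it is taken. Both ages are at least $\overline D$, so this defines a controller.

*Step 2: contraction when the state dominates.* Let $C_2=\max\{1,4C\}$ and suppose that $X_j\ge C_2\|d\|$ and $X_j>0$. By (15),
$$|x(s_j+T)|\le C_1(X_j+\|d\|)\le R_j.$$
Also $\|d\|\le R_j<4C_1X_j$. Then (17) gives $X_{j+1}\le X_j/2$. The same conclusion is immediate if $X_j=\|d\|=0$.

*Step 3: a bound in all cases.* When $R_j\le R_0$, the input in episode $j$ has norm at most $CR_j/\tau_0$. Above $R_0$, only finitely many values of $R_j$ occur as $X_j$ ranges over a bounded set. The input is therefore bounded by a $\mathcal K_\infty$ function of $X_j$. By (15), there are $\alpha\in\mathcal K_\infty$ and $C_3>0$ such that
$$|x(t)|+|u_p(t)|\le\alpha(X_j)+C_3\|d\|,\qquad t\in[s_j,s_{j+1}). \tag{18}$$
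By continuity, $X_{j+1}$ obeys the same bound.

Let $\gamma_0(s)=\alpha(C_2s)+C_3s$. Steps 2 and 3 give $X_{j+1}\le\max\{X_j/2,\gamma_0(\|d\|)\}$, and hence
$$X_j\le\max\{2^{-j}|x_0|,\ \gamma_0(\|d\|)\}.$$
Substituting this in (18) proves (2) for all bounded disturbances.

If $|x_0|+\|d\|$ is bounded, so are all the $X_j$. Only finitely many switching patterns are then used, which gives the lower bound on the inter-event times. ∎

We next show that the hypothesis of Theorem 5.2 almost always holds.

**Proposition 5.3** *(Cancellability Is Generic).* In the vector space of lossless quadratic maps on $\mathbb R^n$, every $Q$ outside a proper algebraic subset is cancellable.

*Proof.* For $n=1$ the only lossless map is zero, so let $n\ge2$.

The matrices $Q'(e_1),\dots,Q'(e_n)$ fail to generate the Lie algebra $\mathfrak{gl}(n)$ exactly when all $n^2\times n^2$ determinants formed from their iterated brackets vanish. This defines an algebraic subset. To see that it is proper, take the lossless map $Q(x)=x_1x-|x|^2e_1$. For $j\ge2$,
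$$Q'(e_1)=I-E_{11},\qquad Q'(e_j)=E_{j1}-2E_{1j},\qquad[Q'(e_1),Q'(e_j)]=E_{j1}+2E_{1j}.$$
The generated algebra contains all $E_{j1}$ and $E_{1j}$ with $j\ge2$, and hence $\mathfrak{sl}(n)$. It also contains $I-E_{11}$, which has nonzero trace. It therefore equals $\mathfrak{gl}(n)$.

Outside this algebraic subset, $G$ contains $SO(n)$. Let $\bar Q(x)$ be the average of $g^{-1}Q(gx)$ over $g\in SO(n)$. The map $\bar Q$ is even and commutes with rotations. If $n=2$, it vanishes because $-I\in SO(2)$. If $n\ge3$, then $\bar Q(x)$ is fixed by every rotation that fixes $x$, so $\bar Q(x)=c|x|x$. This map is odd, so again $\bar Q=0$.

The average of a compact set in a finite-dimensional space is a finite convex combination of its points. This gives (16). ∎

The same Lie algebra is used by Bedrossian, Blumenthal and Punshon-Smith (2022) to prove positivity of Lyapunov exponents for randomly forced systems of this type. Here its richness is what allows the controller to restore predictability.

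## 6 Application to the Rigid Body

Sections 4 and 5 together cover every choice of inertia in (4). If $I_1=I_2\ne I_3$, put $w=x_1+ix_2$ and $a=a_2=-a_1\ne0$. Regrouping the input as $(v_1,v_2)\in\mathbb C\times\mathbb R$ turns (4) into
$$\dot w=iax_3w+v_1,\qquad\dot x_3=v_2. \tag{19}$$

**Theorem 6.1** *(Dichotomy for Euler's Equations).* Under Assumption 3.1 and either form of sensing, the rigid body (4) has an input-to-state stabilizing controller if and only if its principal moments are all distinct or all equal. If exactly two are equal, then in the notation of (19),
$$\frac{\pi}{|a|\overline D^{\,2}}\le\Delta^*\le\frac{8\pi}{|a|\underline D^{\,2}},$$
where the lower bound is for continuous sensing.

*Proof. Step 1: all equal or all distinct.* Let $Q$ be the quadratic term in (4). If all moments are equal, then $Q=0$ is cancellable.

If they are distinct, the $a_i$ are nonzero and sum to zero. Permute the coordinates so that $a_1$ and $a_3$ have the same sign. The substitution $x_i=\operatorname{sgn}(a_1)|a_ja_k|^{-1/2}y_i$, where $\{i,j,k\}=\{1,2,3\}$, brings $Q$ to the form
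$$Q(y)=(y_2y_3,\ -y_3y_1,\ y_1y_2).$$
Now $Q'(e_3)y=(y_2,-y_1,0)$ and $Q'(e_1)y=(0,-y_3,y_2)$. These generate the rotations about two axes, so $G$ contains $SO(3)$. The half turn $g(y)=(y_3,-y_2,y_1)$ satisfies
$$g^{-1}Q(gy)=-Q(y).$$
Thus (16) holds for $I$ and $g$ with equal weights, and Theorem 5.2 applies.

*Step 2: exactly two equal, upper bound.* In (19), let $\theta(t)=-a\int_0^tx_3(s)\,ds$ and $z=e^{i\theta}w$. Then $\dot z=e^{i\theta}v_1$ and $\ddot\theta=-av_2$. This is a phase channel of order two and gain $-a$. Theorem 4.1 with $T=\underline D/2$ gives the upper bound, so no input-to-state stabilizing controller exists.

*Step 3: exactly two equal, lower bound.* Write $D=\overline D$ and let $\Delta<\pi/(|a|D^2)$. Choose $\alpha<\pi/2$ and $\tau\in(0,1]$ with
$$|a|\Delta\big(D^2/2+2(D+1)\tau\big)\le\alpha.$$
Let $s_j=j(D+\tau)$. Apply no input on $[s_j,s_j+D)$, and on $[s_j+D,s_{j+1})$ apply
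$$u_1=-\frac{\cos\alpha}{\tau}\,e^{iax_3(s_j)D}\,w(s_j),\qquad u_2=-\frac{x_3(s_j)}{\tau}.$$

Let $\|d\|\le\Delta$ and $j\ge1$. Then $|x_3(s_j)|\le(D+1)\|d\|$, and $|x_3|\le2(D+1)\Delta$ on $[s_j,s_{j+1}]$. Put $\Theta(t)=a\int_{s_j}^tx_3(s)\,ds$. By the choice of $\tau$,
$$|\Theta(t)-ax_3(s_j)D|\le\alpha,\qquad t\in[s_j+D,s_{j+1}].$$
Integrating $\frac{d}{dt}(e^{-i\Theta}w)=e^{-i\Theta}v_1$ gives
$$|w(s_{j+1})|\le|1-m\cos\alpha|\,|w(s_j)|+(D+1)\|d\|$$
for some $m$ with $|m|\le1$ and $\operatorname{Re}m\ge\cos\alpha$. Hence $|1-m\cos\alpha|\le\sin\alpha<1$.

The input is bounded by $|x(s_j)|/\tau$. The inequality $\frac{d}{dt}|x|\le|v|$ bounds the state in the first episode and between the instants $s_j$. This proves (2). ∎

Exact symmetry is exceptional, but its effect extends to nearby bodies.

**Corollary 6.2** *(Nearly Symmetric Bodies).* Let $Q_0$ be the quadratic term of (19), and let $Q$ be a lossless quadratic map with $|Q(x)-Q_0(x)|\le\varepsilon|x|^2$ for some $\varepsilon>0$. Fix $\Delta>8\pi/(|a|\underline D^{\,2})$. Under Assumption 3.1, the gain in (2) of every input-to-state stabilizing controller for $\dot x=Q(x)+v$ satisfies
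$$\gamma(\Delta+1)\ge\varepsilon^{-1/2}.$$

*Proof.* Connect the controller to (19) and start at $x_0=0$. By Theorem 4.1(ii), some disturbance with $\|d\|\le\Delta$ makes $|x|$ reach $\varepsilon^{-1/2}$. Until the first time this happens, the same trajectory solves the closed loop of $\dot x=Q(x)+v$ with disturbance $d+Q_0(x)-Q(x)$. That disturbance has amplitude at most $\Delta+1$. Extend it by zero and apply (2). ∎

## 7 Conclusions and Future Work

A known delay, however short, can make input-to-state stabilization impossible for a forward complete plant that has a linear ISS feedback without delay. The obstruction appears when a disturbance can rotate the direction of actuation before the controller learns of it. For the planar vehicle with constant loop delay and continuous sensing, the exact threshold is $\Delta D=\pi$. For fully actuated lossless quadratic plants the obstruction is exceptional, and among rigid bodies it affects precisely those with exactly two equal moments.

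Several questions remain open. We do not have a necessary and sufficient condition for general nonlinear plants. The exact margin is unknown for time-varying loop delays, and our bounds for the symmetric body differ by a factor of eight even for constant delay. The controller of Theorem 5.2 needs an exact model and uses large, fast inputs when the state is large. It would be useful to know which plants remain input-to-state stabilizable under a prescribed minimum inter-event time or under model error.
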